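# Learning Thresholds in Balanced Binary Relay Trees with Frequent Node and Link Failures

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine when the total error probability $P_N$ of a balanced binary relay tree with independent node and link failures can be made to converge to 0. The $N$ binary sensors are identical, conditionally independent, and of fixed quality. Fusion rules are chosen before the failures occur, working nodes with data must transmit, and $P_N$ is conditioned on the fusion center having data. Failure probabilities may depend on the level and on $N$.

Let $\pi_k$ be the probability that a node at level $k+1$ receives two messages, given that it receives at least one. With three-symbol messages, $P_N\to0$ is achievable if and only if $\sum_k\pi_k\to\infty$. With one-bit relays that forward a lone message unchanged, the condition is $\sum_k\pi_k^2\to\infty$. For arbitrary one-bit rules we obtain a third necessary and sufficient condition, strictly between these two. When $\pi_k=\pi\to0$ at all levels and $\pi\log N/\ln\pi^{-1}$ tends to a non-integer $\tau>0$, the optimal one-bit error converges to an explicit staircase function of $\tau$. When all failure probabilities equal $1/2$ and the sensors are symmetric, it decays polynomially in $\log N$, with an exponent that vanishes as the sensors weaken.

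## I. Introduction

Suppose that $N$ sensors observe one of two hypotheses and report to a fusion center through a balanced binary tree of relays. Each relay compresses what it hears into one short message, and nodes and links may fail. We say that the tree *learns* if the total error probability $P_N$ at the fusion center tends to 0 as $N$ grows.

Trees without failures always learn. Gubner *et al.* [2] prove this for the unit-threshold likelihood-ratio test (ULRT), and Zhang *et al.* [3] obtain the rate $\log P_N^{-1}=\Theta(\sqrt N)$. Other fusion rules and larger alphabets are treated in [4], [5].

Failures are analyzed for trees of bounded height in [6], and for binary trees in which only sensors fail in [7]. The closest work is that of Zhang, Chong, Pezeshki, Moran, and Howard [1], who allow a local failure probability $p_k$ at each level $k$. For non-increasing $p_k$, they show that the ULRT keeps the rate $\sqrt N$ exactly when $\log p_k^{-1}=\Omega(2^{k/2})$. That condition separates two rates of decay for one rule. It does not say how much failure the tree can bear before it stops learning.

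For tandem networks the possibility of learning is a classical question. With bounded likelihood ratios, one-bit messages cannot learn, whereas slightly larger alphabets can [8]–[10]. Feedforward networks with failures are considered in [11]. We know of no corresponding criterion for relay trees with failures at all levels.

In this paper we give such criteria for the model of [1], where $P_N$ is conditioned on the fusion center having data. They depend only on $\pi_k=(1-q_k)/(1+q_k)$, where $q_k$ is the silence probability of [1]. The table lists them. The integer $J$ is defined in Section IV-C, and $\Lambda_0$ is the log odds ratio of a sensor.

| Strategies | Learning is possible iff | Best $P_N$ for $p_k\equiv1/2$, symmetric sensors |
|---|---|---|
| One bit, lone messages forwarded | $\sum\pi_k^2\to\infty$ | bounded away from 0 |
| One bit, arbitrary rules | $J\to\infty$ | $(\log N)^{-\Theta(\min\{1,\Lambda_0\})}$ |
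| Three or more symbols | $\sum\pi_k\to\infty$ | $(\log N)^{-1+o(1)}$ |

All converses cover randomized and node-dependent rules. We also find the exact limit of the optimal one-bit error when $\pi_k=\pi\to0$ and the mean number of connected sensors is $\pi^{-\tau+o(1)}$, with $\tau>0$ not an integer. The limit depends on $\tau$ only through $\lfloor\tau\rfloor$.

Several tools are borrowed. Bounding the error through the spread of a likelihood ratio goes back to Hellman and Cover [12], and acting only on rare coincidences to Cover [8]. Derivative bounds for reliability functions are due to Moore and Shannon [13] and Boppana [14]. Our three-symbol rule is the approximate-majority protocol of [15], [16]. The main new ingredients are Propositions 2–4, which bound what any one-bit relay can gain when it seldom hears both children.

## II. Problem Formulation

The tree has height $h=\log N$, where $\log$ is the binary logarithm. The sensors, at level 0, produce conditionally independent bits with Type I and II error probabilities $\alpha_0,\beta_0>0$. These do not depend on $N$, and $L_0:=\alpha_0+\beta_0<1$.

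The message of a node at level $k$ is lost with probability $p_k<1$, independently of everything else. The $p_k$ may depend on $N$, unless we call the sequence *fixed*. A nonleaf node *has data* if it receives at least one message, and it attempts to transmit exactly when it has data. As in [1], the probability $q_k$ that a level-$k$ node is not heard by its parent satisfies
$$q_0=p_0,\qquad q_{k+1}=p_{k+1}+(1-p_{k+1})q_k^2. \tag{1}$$

We call the fusion performed at level $k+1$ *step $k$*. A node that has data at this step hears both children with probability $\pi_k=(1-q_k)/(1+q_k)$. With $s_k=1-q_k$, we have
$$s_k=\frac{2\pi_k}{1+\pi_k},\qquad s_{k+1}=\frac{2(1-p_{k+1})s_k}{1+\pi_k}. \tag{2}$$
Put $S(a,b)=\prod_{a\le k<b}(1+\pi_k)$. Then $S(0,h)$ is the mean number of sensors connected to the fusion center, given that it has data. Sums and products over $k$ without limits run over $0\le k<h$.

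A *strategy* assigns to each nonleaf node a possibly randomized rule, whose input is the received messages and their senders. The rules may depend on $N$ and on all model parameters. Let $P_N$ be the sum of the two error probabilities at the fusion center, averaged over failures and conditioned on its having data. Write $P_N^{(2)}$, $P_N^{(3)}$, and $P_N^{(\infty)}$ for its infimum with two symbols, three symbols, and arbitrary finite alphabets.

A one-bit strategy is *forwarding* if every lone message is passed on unchanged. Let $P_N^{\rm F}$ be the infimum over such strategies. The ULRT of [1] is forwarding. It fuses two bits by OR if the level-$k$ errors satisfy $\alpha_k\le\beta_k$, and by AND otherwise. We write $P_N^{\rm U}$ for its error. A randomized strategy is a mixture of deterministic ones of the same class, so lower bounds need only be proved for deterministic strategies.

For one-bit messages, the *state* of a node is the pair $(x,y)$ of its probabilities of sending 1 under $H_0$ and $H_1$, given data. At the root, $P_N=1-(y-x)$. Let
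$$V(t)=t(1-t),\qquad \operatorname{od}(t)=t/(1-t).$$
The *odds ratio* of a state is $K=\operatorname{od}(y)/\operatorname{od}(x)$. For $x\le y$,
$$(1-y)K\le y/x\le K. \tag{3}$$
A sensor has state $(x_0,y_0)=(\alpha_0,1-\beta_0)$ and odds ratio $K_0>1$. We set $\Lambda_0=\ln K_0$ and $\kappa=y_0/x_0>1$.

Consider a deterministic rule at step $k$, and write $\pi=\pi_k$ and $\theta=(1-\pi)/2$. Each coordinate of the new state is obtained from the children's coordinates $t_1,t_2$ by
$$r(t_1,t_2)=\theta f_1(t_1)+\theta f_2(t_2)+\pi g(t_1,t_2). \tag{4}$$
Here $f_i(t)\in\{t,1-t,0,1\}$ describes the response to a lone message from child $i$, and $g$ is the multilinear extension of a Boolean function. The rule is *discarding* if $f_1$ or $f_2$ is constant.

Our one-bit constructions use four rules, of which the first three are forwarding. When the children have equal states, they act on each coordinate $t$ as follows.

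- *Copy* passes on a received bit, the left one if there are two, and leaves $t$ unchanged.
- *OR* gives $t+\pi V(t)$. It multiplies the odds by $1+\pi/(1-\pi t)\in[1+\pi,\,1/(1-\pi)]$.
- *AND* gives $t-\pi V(t)$. It multiplies the odds by $1-\pi/(1+\pi t)\in[1-\pi,\,1/(1+\pi)]$.
- *Coincidence* sends 1 exactly when two ones arrive, and gives $\pi t^2$.

Both multipliers increase with $t$, so OR and AND never lower the odds ratio when $x\le y$.

## III. Evolution of the Attainable States

We begin with a bound for every alphabet. The *overlap* of a node is $\sum_z\min\{\mathbb P_0(z),\mathbb P_1(z)\}$, where $\mathbb P_i$ is the law of its message under $H_i$, given data. For a bit it equals $1-|y-x|$.

**Proposition 1.** *If every node at level $m$ has overlap at least $\eta$, then $P_N\ge\eta^{S(m,h)}$ and $P_N\ge\eta\prod_{m\le k<h}(1-\pi_k)$.*

*Proof:* Two independent messages have joint overlap at least $\eta^2$, and processing cannot lower overlap. The next level therefore has overlap at least $(1-\pi_m)\eta+\pi_m\eta^2$. This is at least $(1-\pi_m)\eta$, and by the AM–GM inequality it is at least $\eta^{1+\pi_m}$. Iterate, and note that $P_N$ is at least the overlap of the root. ∎

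For $K\ge1$, let $\mathcal R(K)$ be the closure of the set of states with odds ratio in $[1/K,K]$. We have $2t-1=\tanh(\frac12\ln\operatorname{od}(t))$ and $|\tanh a-\tanh b|\le2\tanh(|a-b|/2)$. Hence states in $\mathcal R(K)$ satisfy
$$1-|y-x|\ge 1-\tanh\frac{\ln K}{4}=\frac{2}{1+\sqrt K}. \tag{5}$$

To first order in $\pi$, OR multiplies both odds by the same factor, and so does AND. This reflects the linear-fractional generating function of the Yule process [17]. The next result shows that no forwarding rule has a first-order gain, even when the children differ.

**Proposition 2.** *Suppose both children have states in $\mathcal R(K)$. Then the parent's state is in $\mathcal R(K^2)$. If its rule is forwarding and $\pi<1$, its state is in $\mathcal R(K/(1-\pi^2))$.*

Appendix A contains the proof. Discarding rules escape the second bound: a coincidence step can nearly square the odds ratio. However, it also moves the state to within $\pi$ of a corner of the unit square. We therefore need regions that make an allowance near the corners.

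For $\lambda>0$ and $\epsilon\ge0$, let $\mathcal C(\lambda,\epsilon)$ be the set of states $(x,y)$ for which some $C^1$ path $\xi:[0,1]\to[0,1]$ from $x$ to $y$ satisfies
$$|\xi'|\le\lambda V(\xi)+\epsilon .$$
A path with linear log odds puts the sensors in $\mathcal C(\Lambda_0,0)$. A straight path puts every state in $\mathcal C(\lambda,1)$.

Let $w=\sqrt{1+4\epsilon/\lambda}$. For $\epsilon>0$, the path condition says that $\operatorname{artanh}((2\xi-1)/w)$ has speed at most $w\lambda/2$. As in (5), it follows that
$$|y-x|\le w\tanh(w\lambda/4)\quad\text{on }\mathcal C(\lambda,\epsilon). \tag{6}$$
The case $\epsilon=0$ follows by a limit.

**Proposition 3.** *For multilinear $r:[0,1]^2\to[0,1]$, let $I=|\partial_1r|V(t_1)+|\partial_2r|V(t_2)$. Then $I\le2V(r)$. If $r$ is given by (4) and is not discarding, then*
$$I\le(1+9\pi^2)V(r),\qquad |\partial_1r|+|\partial_2r|\le1+\pi .$$

This is proved in Appendix B. It yields a family of regions that confine every one-bit strategy. Let $Q_k=\prod_{i<k}(1+9\pi_i^2)$ and $\epsilon_{-1}(k)=1$. For $j\ge0$, let $\epsilon_j(0)=0$ and
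$$\epsilon_j(k+1)=\min\Big\{1,\ \max\{(1+\pi_k)\epsilon_j(k),\ 4\pi_k\epsilon_{j-1}(k)\}\Big\}. \tag{7}$$

**Proposition 4.** *Under any deterministic one-bit strategy, every state at level $k$ lies in $\mathcal C(2^jQ_k\Lambda_0,\epsilon_j(k))$ for every $j\ge-1$.*

*Proof:* The claim is clear for $k=0$ and for $j=-1$. Assume it at level $k$ and fix $j\ge0$. Write $\lambda=2^jQ_k\Lambda_0$, $\epsilon=\epsilon_j(k)$, and $\tilde\epsilon=\epsilon_{j-1}(k)$. Child $i$ has a path $\xi_i$ with parameters $(\lambda,\epsilon)$ and a path $\tilde\xi_i$ with parameters $(\lambda/2,\tilde\epsilon)$.

If the rule is not discarding, use $\xi=r(\xi_1,\xi_2)$. Proposition 3 gives
$$|\xi'|\le(1+9\pi^2)\lambda V(\xi)+(1+\pi)\epsilon .$$

If the rule is discarding, use
$$\xi=\theta f_1(\xi_1)+\theta f_2(\xi_2)+\pi g(\tilde\xi_1,\tilde\xi_2),$$
which has the correct endpoints. By Proposition 3, $g(\tilde\xi_1,\tilde\xi_2)$ has speed at most $\lambda V(g)+2\tilde\epsilon$. At most one $f_i(\xi_i)$ is nonconstant, and its speed is at most $\lambda V(f_i)+\epsilon$. Since $V$ is concave and $\theta\le1/2$,
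$$|\xi'|\le\lambda V(\xi)+\epsilon/2+2\pi\tilde\epsilon\le\lambda V(\xi)+\max\{\epsilon,4\pi\tilde\epsilon\}.$$
Finally, an allowance larger than 1 may be replaced by 1, by using the straight path. ∎

Suppose that $j\ge0$ and $\epsilon_j(m)>0$, and follow the maximizing term in (7) downward. Because $\epsilon_i(0)=0$ for $i\ge0$, the index must reach $-1$. It drops at some steps $m>k_1>\dots>k_{j+1}\ge0$. All the $\epsilon$'s are at most 1, so
$$\epsilon_j(m)\le S(k_i+1,m)\prod_{l=1}^{i}4\pi_{k_l}\qquad\text{for every }1\le i\le j+1. \tag{8}$$

## IV. Error Probability Bounds and Conditions for Learning

### A. Forwarding Strategies

**Theorem 1.**

*(a) $P_N^{\rm F}\ge K_0^{-1/2}\prod\sqrt{1-\pi_k^2}$.*

*(b) If $\pi_k\le\bar\pi<1$ for all $k$, then $P_N^{\rm U}\le C\prod\sqrt{1-\pi_k^2}$, where $C$ depends only on $\alpha_0,\beta_0,\bar\pi$.*

*(c) For arbitrary failure probabilities, the statements $P_N^{\rm U}\to0$, $P_N^{\rm F}\to0$, and $\sum\pi_k^2\to\infty$ are equivalent.*

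*Proof:* Part (a) follows from Proposition 2 and (5).

For the ULRT, let $L_k=\alpha_k+\beta_k$ and let $K_k$ be the odds ratio at level $k$. If $\alpha_k\le\beta_k$, the formulas of Section II give
$$L_{k+1}=L_k-\pi_k|\alpha_k-\beta_k|(1-L_k),\qquad 
\frac{K_k}{K_{k+1}}=1-\frac{\pi_k^2(1-L_k)}{(1-\pi_k\alpha_k)(1+\pi_k\beta_k)}.$$
The other case is symmetric. Thus $L_k$ is non-increasing. With $c_0=(1-L_0)/(1+L_0)$ and $T_k=\sum_{i<k}\pi_i^2$, we get
$$\frac{K_k}{K_{k+1}}\le1-\pi_k^2\frac{1-L_k}{1+L_k},\qquad K_k\ge e^{c_0T_k}. \tag{9}$$

For (b), let $\rho_k=\ln(\operatorname{od}(\beta_k)/\operatorname{od}(\alpha_k))$. Each step moves $\rho_k$ toward 0, and possibly past it, by at most $-2\ln(1-\bar\pi)$. So $\rho_k$ is bounded, and
$$L_k\le\operatorname{od}(\alpha_k)+\operatorname{od}(\beta_k)=2\cosh(\rho_k/2)K_k^{-1/2}\le C_1K_k^{-1/2}.$$
Consequently $\sum\pi_k^2L_k\le C_1\sum\pi_k^2e^{-c_0T_k/2}\le C_2$. By (9),
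$$\frac{K_k}{K_{k+1}}\le(1-\pi_k^2)\exp\frac{2\pi_k^2L_k}{1-\bar\pi^2}.$$
Multiplying over $k$ proves (b).

For (c), suppose that $L_h\ge\eta$. Since $\min\{\alpha_k,\beta_k\}\le K_k^{-1/2}$, we have $|\alpha_k-\beta_k|\ge\eta/2$ once $T_k\ge(2/c_0)\ln(4/\eta)$. From then on, each step lowers $L_k$ by at least $\pi_k^2\eta(1-L_0)/2$. Hence $T_h$ is bounded in terms of $\eta$ and $L_0$. So $T_h\to\infty$ implies $P_N^{\rm U}\to0$, and therefore $P_N^{\rm F}\to0$.

Conversely, suppose that $T_h\le B$. At most $4B$ steps have $\pi_k>1/2$. By Proposition 2, each of these at most doubles the bound on $\ln K$, and each other step adds at most $2\pi_k^2$. The root thus lies in $\mathcal R(K)$ with $\ln K=2^{4B}(\Lambda_0+2B)$, and (5) bounds $P_N^{\rm F}$ away from 0. ∎

For monotone sequences, the condition can be read directly from $p_k$.

**Corollary 1.** *If $\{p_k\}$ is fixed and monotone, forwarding strategies can learn if and only if $\sum_{k=0}^\infty(1-2p_k)_+^2=\infty$. If $p_k\equiv p\in(0,1/2)$, then $P_N^{\rm F}$ and $P_N^{\rm U}$ are both $\Theta\big((4p(1-p))^{h/2}\big)$.*

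*Proof:* Let $\delta_k=1-2p_k$. By (2),
$$s_k-s_{k+1}=\frac{2\pi_k}{(1+\pi_k)^2}(\pi_k-\delta_{k+1}).$$
Summing gives $\frac12\sum\pi_k^2\le1+2\sum\pi_k(\delta_{k+1})_+$. By the Cauchy–Schwarz inequality, $\sum\pi_k^2$ is bounded if $\sum(\delta_k)_+^2$ is.

Now let the latter series diverge. For $p<1/2$, the map $q\mapsto p+(1-p)q^2$ increases in both $p$ and $q$, and it is at most $q$ on $[p/(1-p),1]$. If $p_k$ is non-decreasing, all $p_k<1/2$, and induction gives $q_k\le p_k/(1-p_k)$, that is, $\pi_k\ge\delta_k$. If $p_k$ is non-increasing, it is eventually at most some $p<1/2$, so $q_k$ stays bounded away from 1. In both cases $\sum\pi_k^2\to\infty$.

For constant $p$, $q_k$ increases to $p/(1-p)$, where the map has slope $2p<1$. So $\pi_k$ decreases geometrically fast to $1-2p$, and Theorem 1(a), (b) apply. ∎

For example, take $p_k=\frac12-\frac14(k+1)^{-\gamma}$ with $1/2<\gamma<1$. The mean number of connected sensors is $\exp(\Omega(h^{1-\gamma}))$, yet no forwarding strategy learns.

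### B. Three-Symbol Messages

**Theorem 2.** *The statements $P_N^{(3)}\to0$, $P_N^{(\infty)}\to0$, and $\sum\pi_k\to\infty$ are equivalent. When they hold, $P_N^{(3)}\le\exp(-(1-o(1))\sum\pi_k)$.*

Necessity follows from Proposition 1, which gives $P_N^{(\infty)}\ge L_0^{S(0,h)}$. Appendix C proves the upper bound.

### C. Arbitrary One-Bit Strategies

A coincidence at step $k$ makes the message 1 rarer by a factor of order $\pi_k$. Later OR steps can restore a factor of about $S(k+1,h)$. Accordingly, call steps $h>k_1>\dots>k_n\ge0$ *recoverable* if
$$S(k_i+1,h)\prod_{l=1}^{i}\frac{\pi_{k_l}}2\ge1\qquad\text{for }i=1,\dots,n. \tag{10}$$
Let $J\ge0$ be the largest length of a recoverable sequence.

**Theorem 3.** *For arbitrary failure probabilities, $P_N^{(2)}\to0$ if and only if $J\to\infty$.*

*Proof:* Appendix D gives a strategy that learns when $J\to\infty$. Here we show that if $J\le j$, then $P_N^{(2)}$ is at least a positive constant depending only on $j$ and $\Lambda_0$.

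First we bound $\sum\pi_k^2$. Any interval $[a,b)$ with $\sum_{a\le k<b}\pi_k^2\ge4$ contains a step with $\pi_kS(k+1,b)\ge2$. Otherwise $\pi_k<4/S(k,b)$ throughout the interval, and
$$\sum_{a\le k<b}\pi_k^2<4\sum_{a\le k<b}\Big(\frac1{S(k+1,b)}-\frac1{S(k,b)}\Big)<4 .$$
Steps chosen in this way from disjoint intervals are recoverable. If $\sum\pi_k^2\ge5(j+1)$, a greedy partition supplies $j+1$ such intervals, contradicting $J\le j$. Hence $Q_h\le e^{45(j+1)}$.

Next, the $j+1$ steps in (8) must violate (10) for some $i$. Therefore
$$\epsilon_j(m)\le 8^{j+1}/S(m,h)\qquad\text{for all }m .$$

Put $\lambda=2^je^{45(j+1)}\Lambda_0$. By (6), there are $\epsilon,\eta\in(0,1)$ such that all states in $\mathcal C(\lambda,\epsilon)$ have overlap at least $\eta$. Let $M=8^{j+1}/\epsilon$. Let $m$ be the largest level with $S(m,h)\ge M$, or $m=0$ if there is none. In either case $\epsilon_j(m)\le\epsilon$ and $S(m,h)\le2M$. Propositions 4 and 1 now give $P_N^{(2)}\ge\eta^{2M}$. ∎

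**Corollary 2.** *If $\{p_k\}$ is fixed, one-bit strategies can learn if and only if $\sum_{k=0}^\infty\pi_k=\infty$.*

*Proof:* If the series diverges, then for each $n$ the first $n$ steps are recoverable once $h$ is large. The converse is contained in Theorem 2. ∎

When the $p_k$ depend on $N$, one bit can fail where three symbols succeed. This can happen even if the fusion center has data with probability bounded away from 0.

Fix $c>0$, write $d=h-k$, and let $q_k=d/(d+2c)$. This sequence is realized by $p_0=h/(h+2c)$ and, for $d\ge2$,
$$1-p_{k+1}=\frac{(d+2c)^2}{2(d+c)(d+2c-1)}\in(0,1].$$
The fusion center has data with probability $1-(1+2c)^{-2}$. Also $\pi_k=c/(d+c)$ and $S(0,h)=\Theta(h^c)$, so three symbols learn for every $c$, while forwarding never does.

Here $\pi_kS(k+1,h)=\Theta(d^{c-1})$. If $c\le1$, this is at most a constant $B$, and (10) forces $2^J\le\max\{1,B\}$. If $c>1$, we can satisfy (10) for any $n$ by choosing successively larger depths $d$. Thus one-bit strategies can learn exactly when $c>1$.

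### D. Failure Probabilities Near One Half

Take $p<1/2$, and let $p_0=p/(1-p)$ and $p_k=p$ for $k\ge1$. This starts (1) at its fixed point, so $\pi_k=\pi:=1-2p$ at every level.

**Theorem 4.** *In this setting, let $\pi\to0$ and $h\pi/\ln\pi^{-1}\to\tau$, where $\tau\in(0,\infty)$ is not an integer. Then*
$$P_N^{(2)}\to\frac{2}{1+K_0^{\,2^{\lfloor\tau\rfloor-1}}},\qquad P_N^{\rm F}\to\frac2{1+\sqrt{K_0}},\qquad P_N^{(3)}\to0 .$$

*Proof:* Let $j=\lfloor\tau\rfloor$. We have $Q_h\to1$, and (8) gives
$$\epsilon_j(h)\le(1+\pi)^h(4\pi)^{j+1}=\pi^{j+1-\tau+o(1)}\to0 .$$
By Proposition 4 and (6), $\liminf P_N^{(2)}\ge1-\tanh(2^j\Lambda_0/4)$. This is the stated value.

For the upper bound, fix $0<\delta<\min\{y_0,1/2\}$ with $(1-\delta)^2K_0>1$. Put $K^*=((1-\delta)^2K_0)^{2^j}$. All nodes of a level use the same rule, according to the following schedule.

1. Apply AND until $y\le\delta$. This takes $O(1/\pi)$ steps and, for small $\pi$, leaves $y\ge\delta/2$.
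2. Repeat $j$ times: apply one coincidence step, and then OR until $y\ge\delta/2$. Each round takes $(1+o(1))\pi^{-1}\ln\pi^{-1}$ steps and ends with $y\in[\delta/2,\delta]$.
3. Apply OR until $\operatorname{od}(y)\ge\sqrt{K^*}$, which takes $O(1/\pi)$ steps. Copy thereafter.

Since $j<\tau$, the schedule fits in the tree for small $\pi$. By (3), each round replaces $K$ by at least $(1-\delta)^2K^2$. The final odds ratio is therefore at least $K^*$, and at the root
$$\sqrt{K^*}\le\operatorname{od}(y)\le\frac{\sqrt{K^*}}{1-\pi},\qquad\operatorname{od}(x)\le\frac1{(1-\pi)\sqrt{K^*}}.$$
Hence $\limsup P_N^{(2)}\le2/(1+\sqrt{K^*})$. Now let $\delta\to0$.

With $j$ replaced by 0, the schedule is forwarding. It matches the lower bound from Proposition 2 and (5), because $h\pi^2\to0$. The last limit follows from Theorem 2. ∎

Thus each factor $1/\pi$ in the mean number of connected sensors squares the usable odds ratio, and a fractional power left over contributes nothing in the limit. We finish with the critical point itself.

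**Theorem 5.** *Let $p_k\equiv1/2$ and $\alpha_0=\beta_0$. Then $P_N^{\rm F}$ is bounded away from 0, and $P_N^{(3)}$ and $P_N^{(\infty)}$ are both $h^{-1+o(1)}$. Moreover, there are absolute constants $c,C>0$ such that, for each $\alpha_0$ and all sufficiently large $h$,*
$$h^{-C\min\{1,\Lambda_0\}}\le P_N^{(2)}\le h^{-c\min\{1,\Lambda_0\}} .$$

See Appendix E for the proof. At the critical point, weak sensors lower the one-bit exponent but leave the three-symbol exponent unchanged.

## V. Concluding Remarks

We have characterized when a balanced binary relay tree with failures can learn, conditioned on the fusion center having data. The ULRT learns whenever any forwarding strategy does. Near failure probability $1/2$, however, one-bit relays may have to discard lone messages in order to learn, and $J$ decides whether this is enough. Three symbols learn whenever unrestricted messages do.

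We have not determined the behavior in Theorem 4 at integer $\tau$. Nor have we found the exact exponent in Theorem 5, where our constant $C$ is very large. Another question is whether the same three conditions govern $M$-ary trees near failure probability $1-1/M$.

## Appendix A: Proof of Proposition 2

By continuity, we may take the children's states in $(0,1)^2$. If the output is constant, there is nothing to prove. By exchanging the hypotheses, it suffices to bound the parent's odds ratio from above. The parent's $y$ is affine in each child's $y$. Holding the $H_0$ coordinates fixed, we may therefore assume that each child's odds ratio is $K$ or $1/K$.

By (4), we may regard the output $Y$ as a randomized function of both bits $z\in\{0,1\}^2$. The likelihood ratio of $z$ is proportional to $K^{n(z)}$. Here $n=1$ at one point $z^+$, $n=-1$ at its complement, and $n=0$ at the other two points.

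Let $a,b,c$ be the $H_0$ probabilities of $n=1,0,-1$. Independence gives $b^2\ge4ac$. Let $t_+,t,t_-$ be the corresponding conditional probabilities of $Y=1$. The parent's odds ratio is $m_1/m_0$, where $m_i=\mathbb E_0[K^n\mid Y=i]$. Explicitly,
$$m_1=\frac{Kat_++bt+K^{-1}ct_-}{at_++bt+ct_-},$$
and $m_0$ is obtained by replacing $t_+,t,t_-$ with their complements. Both lie in $[1/K,K]$, which proves the first claim.

Now let the rule be forwarding. When the two bits differ, $Y=1$ has probability in $[\theta,\bar\theta]$, where $\bar\theta=1-\theta$ and $4\theta\bar\theta=1-\pi^2$.

*Case I: $z^+\in\{00,11\}$.* Then $t\in[\theta,\bar\theta]$. With $\varphi(u)=(1+Ku)/(1+u)$,
$$m_1\le\varphi\Big(\frac a{bt}\Big),\qquad m_0\ge\frac1K\varphi\Big(\frac{b(1-t)}c\Big).$$
Because $b^2\ge4ac$, the first argument is at most $1/(4t(1-t))$ times the second. The function $\varphi$ is non-decreasing, and $\varphi(\gamma u)\le\gamma\varphi(u)$ for $\gamma\ge1$. Thus $m_1/m_0\le K/(4t(1-t))\le K/(1-\pi^2)$.

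*Case II: $z^+\in\{01,10\}$.* Then $t_\pm\in[\theta,\bar\theta]$. If $m_1\le1$ or $m_0\ge1$, the ratio is at most $K$. Otherwise, deleting the terms containing $b$ raises $m_1$ and lowers $m_0$. Taking the extreme values of $t_\pm$ and writing $u=a/c$, we get
$$\frac{m_1}{m_0}\le\frac{(K^2u^2+1)\theta\bar\theta+u(K^2\bar\theta^2+\theta^2)}{(K^2u^2+1)\theta\bar\theta+u(K^2\theta^2+\bar\theta^2)} .$$
This fraction is at least 1, so replacing $K^2u^2+1$ by its lower bound $2Ku$ cannot decrease it. The result is
$$\frac{(K\bar\theta+\theta)^2}{(K\theta+\bar\theta)^2}\le\frac{K^2}{4K\theta\bar\theta}=\frac K{1-\pi^2}.\qquad∎$$

## Appendix B: Proof of Proposition 3

Let $w_z$ be the law of two independent bits with means $t_1,t_2$, and put $\mu(z,z')=w_zw_{z'}r(z)(1-r(z'))$. Expanding gives
$$V(r)=\sum_{z,z'}\mu(z,z'),\qquad V(t_i)\,\partial_ir=\sum_{z,z'}\mu(z,z')(z_i-z_i').$$
Hence $I\le2V(r)$.

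If the rule is not discarding, relabel the inputs so that $f_i(t)=t$. Then $\partial_ir=\theta+\pi\partial_ig$, and $|\partial_1r|+|\partial_2r|\le2\theta+2\pi=1+\pi$. For $\pi>1/3$, the bound on $I$ follows from $2\le1+9\pi^2$.

For $\pi\le1/3$, both derivatives are nonnegative, so
$$I=\sum_{z,z'}\mu(z,z')(z_1+z_2-z_1'-z_2').$$
The coefficient is 2 at $(11,00)$ and at most 1 elsewhere. It is 0 when $z,z'\in\{01,10\}$. Let $t\in[\theta,1-\theta]$ be the weighted mean of $r(01)$ and $r(10)$. Those four pairs have total mass
$$(w_{01}+w_{10})^2V(t)\ge(1-\pi^2)w_{01}w_{10}=(1-\pi^2)w_{11}w_{00}\ge(1-\pi^2)\mu(11,00).$$
Therefore $I-V(r)\le\pi^2\mu(11,00)\le\pi^2V(r)$. ∎

## Appendix C: Proof of the Upper Bound in Theorem 2

Use the symbols 0, 1, and blank. A lone message is forwarded. Two equal symbols give that symbol, a bit and a blank give the bit, and two different bits give a blank.

To symmetrize the sensors, each level-1 node first replaces each received bit, independently with probability $1/2$, by a coin of mean $1-(x_0+y_0)/2$. Under either hypothesis, let $u_k,v_k,b_k$ be the probabilities of the correct bit, the wrong bit, and the blank. Put $d_k=u_k-v_k$. Then $d_0=(y_0-x_0)/2>0$, and
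$$d_{k+1}=d_k(1+\pi_kb_k),\qquad v_{k+1}=v_k(1+\pi_k(b_k-u_k)),$$
$$b_{k+1}=(1-\pi_k)b_k+\pi_k(b_k^2+2u_kv_k).$$

The first identity shows that $d_k$ is non-decreasing and that $\sum\pi_kb_k\le1/d_0$. The third, with $u_k\ge d_0$, gives $2d_0\sum\pi_kv_k\le1+1/d_0$. Since $1-d_k=b_k+2v_k$, we obtain $\sum\pi_k(1-d_k)\le C$, with $C$ depending only on $d_0$.

Fix $\eta\in(0,1/4)$. The steps with $1-d_k>\eta$ form an initial segment, over which the $\pi_k$ sum to at most $C/\eta$. At every later step, $b_k\le\eta$ and $u_k\ge1-\eta$, so
$$v_{k+1}+\eta b_{k+1}\le\big(1-(1-4\eta)\pi_k\big)(v_k+\eta b_k).$$
However the root resolves a blank,
$$P_N\le2(v_h+b_h)\le\frac2\eta\exp\Big(-(1-4\eta)\Big(\sum\pi_k-\frac C\eta\Big)\Big).$$
Since $\eta$ is arbitrary, the bound follows. ∎

## Appendix D: Proof of Sufficiency in Theorem 3

Fix $\eta\in(0,1/2)$. Choose $\delta\in(0,1/2)$ with $\kappa(1-\delta)>1$, and then $n$ with $(\kappa(1-\delta))^n\ge\eta^{-3}$. For $J\ge n$, *mark* the lowest $n$ steps of a longest recoverable sequence. By (10), every marked step $k$ satisfies
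$$S(k+1,h)\prod_{l\ge k,\ l\text{ marked}}\pi_l\ge2^{J-n}. \tag{11}$$

Nodes are *plain* or *active*, and the root is active. A plain node has plain children and copies, so its state is $(x_0,y_0)$.

At a marked step, an active node has one active and one plain child. On receiving two ones it sends 1 with probability $\delta$, and in all other cases it sends 0. The active state changes by
$$(x,y)\mapsto(\delta\pi_kx_0x,\ \delta\pi_ky_0y).$$

At an unmarked step, both children of an active node are active. The node copies, with two exceptions. Between marked steps it uses OR if $y<\delta/2$. Above all marked steps it uses OR if $y<1-\eta$.

We first bound $x$. From the output of the lowest marked step to that of the highest, $y\le\delta$. By (3), the lowest marked step leaves $K\ge\kappa^2$, and each later one multiplies $K$ by at least $\kappa(1-\delta)$. So $K\ge\eta^{-3}$ at the root. An OR step replaces $1-y$ by at least $(1-y)^2$, so $1-y\ge\eta^2$ at the root. Hence $x\le\operatorname{od}(y)/K\le\eta$.

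Now suppose that $y<1-\eta$ at the root. Let $k$ be the highest marked step whose active input has $y\ge a:=\min\{y_0,\delta/2\}$. It exists because the lowest marked step qualifies. Since $y$ never decreases at an unmarked step, every unmarked step $l>k$ uses OR and multiplies $\operatorname{od}(y)$ by at least $1+\pi_l$.

Step $k$ leaves $\operatorname{od}(y)\ge a\delta y_0\pi_k$. Each marked step $l>k$ multiplies $\operatorname{od}(y)$ by at least $\delta y_0\pi_l/2\ge\delta y_0\pi_l(1+\pi_l)/4$. By (11), the root has
$$\operatorname{od}(y)\ge a(\delta y_0/4)^n\,2^{J-n}.$$
For large $J$ this exceeds $1/\eta$, a contradiction. Thus $P_N\le2\eta$ for large $J$. ∎

## Appendix E: Proof of Theorem 5

By (2), $S(a,b)=s_a/s_b$ and $1/s_{k+1}=1/s_k+(1+\pi_k)/2$, with $s_0=1/2$. Hence
$$\frac1{k+2}\le s_k\le\frac2{k+4},\qquad \pi_k\le\min\{s_k,1/3\},\qquad\pi_k\sim\frac1k .$$
In particular, $\sum\pi_k^2<2$ and $\sum\pi_k\sim\ln h$. Theorems 1 and 2 and the second bound of Proposition 1 give the claims about $P_N^{\rm F}$, $P_N^{(3)}$, and $P_N^{(\infty)}$.

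*Upper bound on $P_N^{(2)}$.* Here $y_0>1/2$ and $\kappa=e^{\Lambda_0/2}$. Let $n=2^j$ be the largest power of two with $(8\sqrt\kappa)^n\le h/2$. For large $h$ we have $1\le j<h$.

Use the coincidence rule for the first $j$ steps. Writing $y_k$ for the value of $y$ at level $k$, these steps give $s_{k+1}y_{k+1}=(s_ky_k)^2/2$. Thus $s_jy_j=2(y_0/4)^n\ge8^{-n}$, and by (3) the odds ratio is at least $\kappa^n$.

Using OR at all remaining steps would give
$$\operatorname{od}(y_h)\ge y_jS(j,h)\ge8^{-n}h/2\ge\kappa^{n/2}.$$
Instead, use OR only until $\operatorname{od}(y)\ge\kappa^{n/2}$, and then copy. The overshoot is a factor of at most $3/2$. Therefore
$$P_N\le3\kappa^{-n/2}\le3(h/2)^{-\Lambda_0/(8\ln8+2\Lambda_0)},$$
and $c=1/19$ works for large $h$.

*Lower bound on $P_N^{(2)}$.* Fix a deterministic strategy. Let $m=200$ and $E_k=S(m,k)$. For $k\ge m$, we have $E_k\ge1$ and $\pi_kE_k\le s_m<1/100$.

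Let the common probability $\xi$ that a sensor sends 1 move from $x_0$ to $y_0$ according to $\xi'=2^{-m}V(\xi)$. This takes time $2^m\Lambda_0$ and induces a path at every node. We claim that the path at each node of level $k\ge m$ satisfies
$$|\xi'|\le Q_k\big(\nu V(\xi)+E_ke^{-\nu}\big)\qquad\text{for all real }\nu\ge0. \tag{12}$$

At level $m$, Proposition 3 gives $|\xi'|\le V(\xi)$. This implies (12), because $V\le1/4<e^{-1}$. Proposition 3 also shows that non-discarding rules preserve (12).

Consider a discarding rule at step $k\ge m$, and drop the index $k$. After exchanging the children and complementing the output if necessary, $f_2=0$. Then $\xi=\theta f+G$, where $f=f_1(\xi_1)$ and $G=\pi g(\xi_1,\xi_2)\le\pi$.

If $u$ is $\xi_i$ or $1-\xi_i$, taking $\nu=\ln(E/u)$ in (12) gives $|u'|\le Qu\ln(eE/u)$. Such expressions are read as 0 at $u=0$, where we let $\nu\to\infty$. Now $G$ is a sum of at most four terms $v=\pi u_1u_2$, each satisfying $|v'|\le Qv\ln(e^2\pi E^2/v)$. By concavity,
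$$|G'|\le QG\ln\frac{4e^2\pi E^2}{G}\le QG\Big(\ell-\frac32\Big),\qquad\ell:=\ln\frac{eE}{2G},$$
where we used $8e\pi E<e^{-3/2}$. Also,
$$2G\ell=2G\ln\frac e{2G}+2G\ln E\le1+2\pi E<\frac32 .$$
With $\tilde G=G(1-2G)\le G$, it follows that
$$|G'|\le Q\tilde G\ell\le Q\tilde G\ln\frac{eE}{2\tilde G}\le Q\Big(\nu\tilde G+\frac E2e^{-\nu}\Big).$$
The last step is the inequality $1+s\le e^s$ with $s=\ln(E/(2\tilde G))-\nu$. Finally,
$$V(\xi)-\theta V(f)-\tilde G=\theta(1-2\theta)f^2+(\theta f-G)^2\ge0 .$$
The path $f$ satisfies (12) and $\theta\le1/2$. Adding the bounds on $\theta|f'|$ and $|G'|$ therefore proves (12) at level $k+1$.

We have $Q_h\le e^{18}$ and $E_h\le h$. Put $B=2^me^{18}\Lambda_0$, take $\nu=3\ln h$, and rescale time to $[0,1]$. The root's state then lies in $\mathcal C(3B\ln h,\,Bh^{-2})$. In (6) this gives $w=1+O(h^{-2})$. Using $1-\tanh s\ge e^{-2s}$ for $s\ge0$, we obtain
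$$P_N^{(2)}\ge(1-o(1))h^{-3B/2}-O(h^{-2}).$$
If $B\le1$, this is at least $h^{-2B}$ for large $h$. If $B>1$, then $P_N^{(2)}\ge P_N^{(\infty)}\ge h^{-2}$ for large $h$. In both cases $P_N^{(2)}\ge h^{-2\min\{1,B\}}$, which completes the proof. ∎
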